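\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bx}{\mathbf{x}}

\title{A Short Proof of the Hardness of Learning DNFs using Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghoshal and Saket (2019) showed that neither a $2$-term DNF nor a noisy {\sf AND} can be efficiently weakly learnt by a function of constantly many halfspaces, in the following sense. For all constants $\nu,\zeta>0$ and $\ell\in\mathbb{N}$, it is NP-hard to tell apart two kinds of distributions of labeled boolean points.
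\begin{itemize}
\item YES Case. Some $2$-term DNF has accuracy $1$, and one of its terms has accuracy at least $1-\zeta$.
\item NO Case. No function of $\ell$ halfspaces has accuracy above $1/2+\nu$.
\end{itemize}
Their proof goes through Smooth Label Cover, the critical index, a truncation argument and the Berry--Esseen theorem. We prove the same theorem with none of these. The reduction starts from ordinary Label Cover, and its soundness proof takes under a page: each vertex is labeled by its largest coefficient, and Chebyshev's inequality and the Littlewood--Offord--Erd\H{o}s lemma are applied once each.
\end{abstract}

\section{Introduction}

A $t$-term DNF is an {\sf OR} of $t$ {\sf AND}s of boolean literals, and a halfspace is the indicator of an inequality $\langle \mathbf{c},\bx\rangle+\theta\geq 0$. Both are basic objects in Valiant's PAC model~\cite{Val84}. There, a learner sees random points labeled by an unknown concept and looks for a hypothesis of high \emph{accuracy}, which is the probability of predicting the label correctly. A \emph{weak} learner only has to beat accuracy $1/2$ by a constant. The concept is \emph{noisy} if a small fraction of the labels may be adversarially wrong.

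The complexity of learning small DNFs depends on which hypotheses are allowed. For constant $t$, a $t$-term DNF can be learnt in polynomial time by a CNF of width $t$~\cite{Val84}. In contrast, it is NP-hard to learn a $2$-term DNF by a $2$-term DNF~\cite{PV88}, or by a DNF with any constant number of terms~\cite{ABFKP08}. Khot and Saket~\cite{KS08a} extended the latter result to weak learning.

Since an {\sf AND} is a halfspace, functions of a few halfspaces form a richer class of hypotheses. Khot and Saket~\cite{KS08b} showed that it is hard to weakly learn an intersection of two halfspaces with this class. Feldman, Guruswami, Raghavendra and Wu~\cite{FGRW12} used an invariance principle to show that it is hard to weakly learn a noisy {\sf AND} with one halfspace. Ghoshal and Saket~\cite{GS19} then unified these hardness results as follows.

\begin{theorem}[Theorem 1.1 of \cite{GS19}]\label{thm:main}
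Fix $\nu,\zeta>0$ and $\ell\in\mathbb{N}$. For an explicitly listed distribution $\mc{D}$ of pairs $(\bx,a)\in\{0,1\}^n\times\{0,1\}$, distinguishing the following cases is NP-hard.
\begin{itemize}
\item \textnormal{YES Case:} Some pair of {\sf AND}s $\mc{A}_1,\mc{A}_2$ satisfies
\[
\Pr_{\mc{D}}\big[(\mc{A}_1(\bx)\vee\mc{A}_2(\bx))=a\big]=1
\qquad\text{and}\qquad
\Pr_{\mc{D}}\big[\mc{A}_1(\bx)=a\big]\geq 1-\zeta .
\]
\item \textnormal{NO Case:} $\Pr_{\mc{D}}[f(\bx)=a]\leq 1/2+\nu$ whenever $f$ is a boolean function of at most $\ell$ halfspaces.
\end{itemize}
\end{theorem}

This paper gives a short proof of Theorem~\ref{thm:main}, and hence also of the theorem of \cite{FGRW12}, which is contained in the case $\ell=1$. The reduction is deterministic. The only complexity-theoretic input is the standard hardness of Label Cover.

\subsection{Other Related Work}

Hardness of weak learning under noise was first shown when the hypothesis comes from the concept class, both for {\sf AND}s~\cite{FGKP09} and for halfspaces~\cite{FGKP09,GR09}. Bhattacharyya, Ghoshal and Saket~\cite{BGS18} showed that noisy halfspaces over the reals stay hard when the hypothesis is a polynomial threshold function of constant degree. Lower bounds that allow arbitrary hypotheses are known under average-case or lattice assumptions, for concepts with a growing number of terms~\cite{DS16} or halfspaces~\cite{Tie26}. We know of no earlier proof of Theorem~\ref{thm:main} other than the one in \cite{GS19}.

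\subsection{Overview of the Reduction}

After negating the labels, the concept becomes an {\sf AND} of two {\sf OR}s. Each vertex $v$ on the large-alphabet side of a Label Cover instance gets variables $X_{v,i}$ and $Y_{v,i}$ for its labels $i\in[M]$. A labeling is encoded by one {\sf OR} of $X$ variables and one {\sf OR} of $Y$ variables.

To sample a $0$-point, pick a vertex $u$ on the other side. For each label $j$ of $u$, toss a coin to choose between $X$ and $Y$. At the $d$ neighbors of $u$, put random bits in the variables of the chosen kind whose labels project to $j$. For a satisfying labeling, one of the two {\sf OR}s then sees only zeros. To sample a $1$-point, take a $0$-point and set \emph{all the variables of one random neighbor} $v^*$ to $1$. This makes both {\sf OR}s true.

Several ingredients are borrowed. The choice between $X$ and $Y$ goes back to \cite{KS08a}. The biased coins, the random bits on the chosen side and the two {\sf OR}s are as in \cite{GS19}. So is the plan of pairing $0$-points with $1$-points in order to treat one halfspace at a time, and that paper also uses replicated variables and the Littlewood--Offord--Erd\H{o}s lemma. Guruswami and Saket~\cite{GS23}, building on \cite{KS08a}, treat CNF and DNF hypotheses by working in a neighborhood of a bipartite Label Cover instance. Their proofs use replicated vertices, one distinguished variable per vertex, and positive points that switch on all the variables of a vertex. Hiding a small shift under noise is familiar from tests over the reals, such as that of \cite{BGS18}.

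Our departure from \cite{FGRW12,GS19} is that we match no moments between the $0$-points and the $1$-points. We instead confine their difference to one vertex, and take the degree $d$ to be much larger than $M^2$. This permits the following analysis.

\subsection{Sketch of Analysis}

Given a halfspace, label each vertex $v$ by its \emph{leading} variable, the one with the largest coefficient in absolute value. Rank the neighbors of $u$ by this value, and let $w$ be the smallest value among the top $\eps d$ of them. With probability $1-\eps$ the vertex $v^*$ is outside this top group, and then switching it on moves the linear form by at most $2Mw$.

In a NO instance the labels of the top group typically project to many different labels of $u$, which have independent coins. Hence $\Omega(\zeta\eps d)$ of their leading variables receive random bits. These bits spread the linear form over a range of order at least $w\sqrt{\zeta\eps d}$. For large $d$, a move of $2Mw$ therefore rarely changes the sign.

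The Label Cover soundness that this argument needs depends on neither $M$ nor $d$. We can thus choose $d$ last, by copying vertices.

\subsection{Organization}

Section~\ref{sec:prelim} states the standard results that we use. The reduction is in Section~\ref{sec:red}, its completeness in Section~\ref{sec:comp} and its soundness in Section~\ref{sec:sound}. Appendix~\ref{sec:LO} recalls Erd\H{o}s's proof of the anti-concentration lemma.

\section{Preliminaries}\label{sec:prelim}

Let $\pos(y)$ be $1$ for $y\geq 0$ and $0$ otherwise. A halfspace is a function $\pos(h(\bx))$, where $h(\bx)=\langle\mathbf{c},\bx\rangle+\theta$ is called a linear form. Strict inequalities define the complements of halfspaces, so allowing them would not change the class of functions of $\ell$ halfspaces.

\begin{lemma}[Littlewood--Offord--Erd\H{o}s~\cite{Erd45}]\label{lem:LO}
Let $Z_1,\dots,Z_N\in\{0,1\}$ be independent uniform bits, and let $c_1,\dots,c_N$ be reals with $|c_i|\geq w>0$. Then for every $\theta\in\mathbb{R}$,
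\[
\Pr\Big[\textstyle\sum_{i} c_iZ_i\in[\theta,\theta+w)\Big]\leq 1/\sqrt{N}.
\]
\end{lemma}

\textbf{Chebyshev's Inequality.} If $Z$ has finite variance and $s>0$, then $\Pr[|Z-\E Z|\geq s]\leq\Var[Z]/s^2$.

\subsection{Label Cover}

\begin{definition}
A Label Cover instance $\mc{L}$ with parameters $(M,m,d)$ is a bipartite graph $(U,V,E)$ in which each $u\in U$ has a set $\Gamma(u)$ of exactly $d$ neighbors, together with a map $\pi_{u,v}:[M]\to[m]$ for each edge $(u,v)$. A labeling $\sigma$ gives each $u\in U$ a label in $[m]$ and each $v\in V$ a label in $[M]$. It satisfies the edge $(u,v)$ if $\pi_{u,v}(\sigma(v))=\sigma(u)$.
\end{definition}

\begin{theorem}[\cite{AS98,ALMSS98,Raz98,Fei98}]\label{thm:LC}
For every $\delta>0$ there are constants $M,m,d_0$ for which it is NP-hard to distinguish the following cases, given a Label Cover instance with parameters $(M,m,d_0)$.
\begin{itemize}
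\item \textnormal{(YES)} Some labeling satisfies every edge.
\item \textnormal{(NO)} Every labeling satisfies at most a $\delta$ fraction of the edges.
\end{itemize}
\end{theorem}

This is the PCP theorem combined with parallel repetition. Repeating the clause--variable game of Feige's 3SAT-5 instances $z=O(\log(1/\delta))$ times gives $(M,m,d_0)=(7^z,2^z,5^z)$.

\section{Hardness Reduction}\label{sec:red}

We prove Theorem~\ref{thm:main} in the following form.

\begin{theorem}\label{thm:red}
For all $\nu,\zeta>0$ and $\ell\in\mathbb{N}$ there are a $\delta>0$ and a polynomial time algorithm that turns an instance $\mc{L}$ of Theorem~\ref{thm:LC} into an explicitly listed distribution $\mc{D}$ on $\{0,1\}^n\times\{0,1\}$ with these properties.
\begin{itemize}
\item \textbf{Completeness:} In the YES case, some pair of {\sf OR}s $\mc{C}_1,\mc{C}_2$ satisfies
\[
\Pr_{\mc{D}}\big[(\mc{C}_1(\bx)\wedge\mc{C}_2(\bx))=a\big]=1
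\qquad\text{and}\qquad
\Pr_{\mc{D}}\big[\mc{C}_1(\bx)=a\big]\geq 1-\zeta .
\]
\item \textbf{Soundness:} In the NO case, $\Pr_{\mc{D}}[f(\bx)=a]\leq 1/2+\nu$ for every boolean function $f$ of at most $\ell$ halfspaces.
\end{itemize}
\end{theorem}

To deduce Theorem~\ref{thm:main}, replace each label $a$ by $1-a$. In the YES case, take the {\sf AND}s $\mc{A}_1=\neg\mc{C}_1$ and $\mc{A}_2=\neg\mc{C}_2$. In the NO case, apply the soundness guarantee to $1-f$.

\emph{Parameters}: Decreasing $\zeta$ only strengthens the theorem, so assume that $1/\zeta$ is an integer and $\zeta\leq 1/2$. Set
\[
\eps=\frac{1}{\lceil 2\ell/\nu\rceil},\qquad \delta=\zeta^2\eps^2,
\]
and let $\mc{L}$ be an instance of Theorem~\ref{thm:LC} for this $\delta$.

Replace each $v\in V$ by $Q=32M^2/(\zeta\eps^3)$ copies, each with the same neighbors and maps as $v$. This preserves the YES and NO cases: once $U$ is labeled, a label that is best for one copy of $v$ is best for all of them. From now on $\mc{L}$ denotes the new instance. Its degree is $d=Qd_0$, so the integer $t:=\eps d$ satisfies
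\begin{equation}\label{eq:t}
t\geq \frac{32M^2}{\zeta\eps^2}.
\end{equation}

\emph{Coordinate Set}: Each $v\in V$ owns $2M$ boolean variables, namely $X_{v,i}$ and $Y_{v,i}$ for $i\in[M]$. A point $\bx$ is an assignment to all $n=2M|V|$ variables.

\emph{Point-label distribution}: Figure~\ref{fig:D} defines a random pair of points $(\bx^0,\bx^1)$, and from it the distribution $\mc{D}$.

\begin{figure}[ht]
\begin{mdframed}
\begin{enumerate}
\item Pick $u\in U$ uniformly, and then $v^*\in\Gamma(u)$ uniformly.
\item Pick $S\subseteq[m]$ by including each $j\in[m]$ independently with probability $\zeta$.
\item For each $v\in\Gamma(u)$ and $i\in[M]$, call $X_{v,i}$ \emph{free} if $\pi_{u,v}(i)\in S$, and call $Y_{v,i}$ \emph{free} otherwise.
\item Define $\bx^0$ by giving the free variables independent uniform bits and setting all other variables to $0$.
\item Obtain $\bx^1$ from $\bx^0$ by setting all $2M$ variables of $v^*$ to $1$.
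\item Pick $a\in\{0,1\}$ uniformly and output $(\bx^a,a)$.
\end{enumerate}
\end{mdframed}
\caption{Distribution $\mc{D}$}\label{fig:D}
\end{figure}

There are exactly $dM$ free variables, so the experiment has $2d\cdot 2^{m+dM}|U|=O(|U|)$ outcomes. These outcomes and their rational probabilities can be listed in polynomial time.

\section{Completeness}\label{sec:comp}

Let $\sigma$ satisfy every edge, and put
\[
\mc{C}_1=\bigvee_{v\in V}X_{v,\sigma(v)},\qquad \mc{C}_2=\bigvee_{v\in V}Y_{v,\sigma(v)}.
\]
Each of them contains a variable of $v^*$, so $\mc{C}_1(\bx^1)=\mc{C}_2(\bx^1)=1$.

Now consider $\bx^0$. Every $v\in\Gamma(u)$ has $\pi_{u,v}(\sigma(v))=\sigma(u)$. If $\sigma(u)\notin S$, then no variable of $\mc{C}_1$ is free, and so $\mc{C}_1(\bx^0)=0$. If $\sigma(u)\in S$, then no variable of $\mc{C}_2$ is free, and so $\mc{C}_2(\bx^0)=0$.

Thus $\mc{C}_1\wedge\mc{C}_2$ is always correct. Moreover, $\mc{C}_1$ alone can err only when $\sigma(u)\in S$, which has probability $\zeta$.

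\section{Soundness Analysis}\label{sec:sound}

It suffices to show that a single halfspace rarely separates $\bx^0$ from $\bx^1$.

\begin{lemma}\label{lem:pair}
If $\mc{L}$ is a NO instance, then every linear form $h$ satisfies
\[
\Pr\big[\pos(h(\bx^0))\neq\pos(h(\bx^1))\big]\leq 3\eps .
\]
\end{lemma}

Indeed, let $f$ be a function of at most $\ell$ halfspaces. If $f(\bx^0)\neq f(\bx^1)$, then one of these halfspaces separates the two points. A union bound gives
\[
\Pr_{\mc{D}}[f(\bx)=a]=\frac12+\frac12\,\E\big[f(\bx^1)-f(\bx^0)\big]\leq\frac12+\frac{3\ell\eps}{2}\leq\frac12+\nu ,
\]
which is the soundness claimed in Theorem~\ref{thm:red}.

\subsection{Proof of Lemma~\ref{lem:pair}}

\textbf{Labeling the Vertices.} For each $v\in V$, fix one of its $2M$ variables whose coefficient in $h$ has the largest absolute value, and call it the \emph{leading} variable of $v$. Let $w_v$ be this absolute value. Define $\sigma(v)\in[M]$ so that the leading variable is $X_{v,\sigma(v)}$ or $Y_{v,\sigma(v)}$.

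For each $u\in U$, let $\sigma(u)$ be a most frequent value of $\pi_{u,v}(\sigma(v))$ over $v\in\Gamma(u)$, and let $\rho_u$ be the fraction of neighbors that give this value. The labeling $\sigma$ satisfies an $\E_u[\rho_u]$ fraction of the edges, so
\begin{equation}\label{eq:rho}
\E_u[\rho_u]\leq\delta=\zeta^2\eps^2 .
\end{equation}

Let $H_u$ consist of the $t$ neighbors of $u$ with the largest $w_v$, with ties broken in a fixed way. Since $v^*$ is uniform in $\Gamma(u)$,
\begin{equation}\label{eq:bad1}
\Pr[v^*\in H_u]=t/d=\eps .
\end{equation}

\textbf{Many Leading Variables are Free.} Let $N$ be the number of $v\in H_u$ whose leading variable is free. It is determined by $u$ and $S$.

Fix $u$. Each variable of a neighbor of $u$ is free with probability $\zeta$ or $1-\zeta\geq\zeta$, so $\E_S[N]\geq\zeta t$. For $j\in[m]$, let $n_j$ be the number of $v\in H_u$ with $\pi_{u,v}(\sigma(v))=j$. Then $n_j\leq\rho_u d$ and $\sum_j n_j=t$. The contribution of these $n_j$ vertices to $N$ lies in $[0,n_j]$ and depends only on whether $j\in S$. The contributions of different $j$ are therefore independent, and
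\[
\Var_S[N]\leq\frac14\sum_{j\in[m]} n_j^2\leq\frac{\rho_u d\,t}{4}.
\]
Chebyshev's inequality yields
\[
\Pr_S[N<\zeta t/2]\leq\frac{\rho_u d\,t/4}{(\zeta t/2)^2}=\frac{\rho_u}{\zeta^2\eps}.
\]
Averaging over $u$ and using \eqref{eq:rho}, we get
\begin{equation}\label{eq:bad2}
\Pr[N<\zeta t/2]\leq\eps .
\end{equation}

\textbf{Anti-concentration.} Fix any $u,v^*,S$ with $v^*\notin H_u$ and $N\geq\zeta t/2$. The values of the free variables in $\bx^0$ are still independent uniform bits. Put $w=\min_{v\in H_u}w_v$, so that $w_{v^*}\leq w$.

The two points differ only in the $2M$ variables of $v^*$, which gives $|h(\bx^1)-h(\bx^0)|\leq 2Mw$. Hence the halfspace can separate them only if
\begin{equation}\label{eq:window}
h(\bx^0)\in[-2Mw,\,2Mw).
\end{equation}
If $w=0$, this interval is empty. Otherwise it is a union of $4M$ half-open intervals of length $w$. Condition on all values in $\bx^0$ except those of the $N$ free leading variables of $H_u$. Their coefficients have absolute value at least $w$, so by Lemma~\ref{lem:LO} and \eqref{eq:t} the probability of \eqref{eq:window} is at most
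\[
\frac{4M}{\sqrt N}\leq\frac{4M}{\sqrt{\zeta t/2}}\leq\eps .
\]
Adding the probabilities \eqref{eq:bad1} and \eqref{eq:bad2} of the two excluded events gives the bound $3\eps$. This proves Lemma~\ref{lem:pair}, and with it Theorems~\ref{thm:red} and~\ref{thm:main}. \qed

\appendix

\section{Small Ball Probability}\label{sec:LO}

We recall the argument of \cite{Erd45}, so that the constant in Lemma~\ref{lem:LO} can be checked.

\begin{proof}[Proof of Lemma~\ref{lem:LO}]
Replacing $Z_i$ by $1-Z_i$ negates $c_i$ and shifts $\theta$, so we may assume that every $c_i\geq w$. If $A\subsetneq B\subseteq[N]$, then $\sum_{i\in B}c_i\geq\sum_{i\in A}c_i+w$. The sets whose sums lie in $[\theta,\theta+w)$ thus form an antichain, and by Sperner's theorem there are at most $\binom{N}{\lfloor N/2\rfloor}$ of them. With $s=\lceil N/2\rceil$, the probability is therefore at most
\[
2^{-N}\binom{N}{\lfloor N/2\rfloor}=\prod_{i=1}^{s}\frac{2i-1}{2i}\leq\prod_{i=1}^{s}\sqrt{\frac{2i-1}{2i+1}}=\frac{1}{\sqrt{2s+1}}\leq\frac1{\sqrt N}.\qedhere
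\]
\end{proof}

\end{document}
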